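\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Last Iterate Convergence\\ in Overparameterized GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Du's result that, in overparameterized GANs, the last iterates of Implicit Updates and of the Predictive Method approach a neighborhood of the optimum that shrinks with the width. The proof uses only the Pythagorean theorem and the Cauchy--Schwarz inequality. It allows more step sizes, gives smaller neighborhoods than the original argument, and repairs a missing factor in the radius for the Predictive Method.
\end{abstract}

\section{Introduction}

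A wide neural network is close to its linearization at initialization \cite{jacot}. Du \cite{du} accordingly models an overparameterized GAN as a bilinear game plus a remainder with small gradient. In this model, Du shows that Implicit Updates (IU) and the Predictive Method (PM) converge geometrically to a small ball around the optimum.

This note reproves both statements without analyzing the spectrum of an iteration matrix. For IU, one use of the Pythagorean theorem is enough. For PM, we take the inner product of the update with the direction $v$ of the \emph{new} iterate. The contraction and the error are then both controlled by one number, the length of the bilinear gradient at $v$. In each case a single inequality gives the radius and the rate together.

\section{Brief Overview of Du's Approach}

The argument of \cite{du}, the only earlier proof of these statements that we know, has three stages. It writes each update as a block matrix plus error terms, following a separation used by Liao et al.\ \cite{liao}. It then bounds the singular values of that matrix, which for PM is a computation quoted from Liang and Stokes \cite{liang}. Finally, it finds the limiting radius and argues separately for the time needed to approach it.

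The middle stage concerns exact bilinear games and has many treatments. IU is the proximal point method, whose contraction factor goes back to Rockafellar \cite{rockafellar} (see also \cite[Theorem 1]{mokhtari}). PM is Korpelevich's extragradient method \cite{korpelevich} with two step sizes. Both can be analyzed through eigenvalues \cite{azizian,zhang}, or by splitting the game into planar games \cite{xue}. Substituting such an analysis into Du's proof still leaves the error to be bounded separately, at the cost of the largest singular value of the game. The proof below needs no decomposition, and its radius involves only the smallest singular value.

We keep Du's separation of the error term, and our IU proof is a compression of Du's. Expanding a square to expose a negative multiple of the squared gradient is standard for extragradient methods. Hsieh et al.\ \cite{hsieh} do this with two step sizes, for noise of mean zero, which the errors here need not have. Our addition is to make this expansion on the test vector $v$, where no error terms enter it.

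\section{Last Iterate Results}

We work in the setting of \cite{du}. The player $\theta$ minimizes and the player $\omega$ maximizes
\begin{equation}\label{model}
U(\theta,\omega)=\theta^TC\omega+U'(\theta,\omega),\qquad \norm{\nabla U'}\le\alpha,
\end{equation}
where $C$ is square and invertible, and norms are Euclidean. The bound on $\nabla U'$ is needed only at points where the method evaluates a gradient. We write $z=(\theta,\omega)$ and assume $\norm{z_0}\le r$.

Our theorems hold for every $\alpha\ge0$. The networks enter Du's model only through the value
\begin{equation}\label{width}
\alpha=c\,r^{1/3}m^{-1/6}H^{5/2}\log^{1/2}m,
\end{equation}
for depth $H$, width $m$ and a constant $c$. Du takes this value from the linearization estimate \cite[Lemma B.1]{liao}, which holds with probability $1-e^{-\Omega(\log^2m)}$ for wide networks whose weights stay near initialization. Like Du, we take \eqref{model} as the starting point. No cited result is used in the proofs that follow.

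Put
$$A=\begin{bmatrix}0&C\\-C^T&0\end{bmatrix},\qquad \mu=\sqrt{\lambda_{\min}(CC^T)},\qquad L=\sqrt{\lambda_{\max}(CC^T)}.$$
The gradient field of the game\footnote{The player $\omega$ ascends, as in \cite{liang} and in the matrix equations of \cite{du}.} is
$$F(z)=(\nabla_\theta U,-\nabla_\omega U)=Az+e(z),\qquad\norm{e(z)}\le\alpha.$$
Linear terms in $U$ would add a constant to $F$. Since $A$ is invertible, a shift of the origin removes that constant, so such terms are covered too.

\begin{lemma}\label{pyth}
For every vector $x$ and real $\tau$, we have $\mu\norm{x}\le\norm{Ax}\le L\norm{x}$ and
$$\norm{x+\tau Ax}^2=\norm{x}^2+\tau^2\norm{Ax}^2.$$
\end{lemma}

\begin{proof}
The first claim follows from $\norm{A(\theta,\omega)}^2=\norm{C\omega}^2+\norm{C^T\theta}^2$. The second holds because $A^T=-A$, so that $x\perp Ax$.
\end{proof}

Both proofs end with an inequality of the form
\begin{equation}\label{step}
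\norm{z_{t+1}}-R\le\rho_t\,(\norm{z_t}-R),\qquad 0\le\rho_t\le\rho,
\end{equation}
with $R\ge0$. Iterating it gives $\norm{z_T}-R\le\rho_0\cdots\rho_{T-1}(\norm{z_0}-R)\le\rho^Tr$.

\subsection{Convergence of IU}

\begin{theorem}\label{iu}
Let $\eta>0$, and suppose that $z_{t+1}=z_t-\eta F(z_{t+1})$ for all $t$. Then $\norm{z_T}\le R+\rho^Tr$, where
$$\rho=\frac{1}{\sqrt{1+\eta^2\mu^2}},\qquad R=\frac{\eta\alpha}{\rho^{-1}-1}.$$
\end{theorem}

\begin{proof}
By Lemma \ref{pyth},
$$\rho^{-1}\norm{z_{t+1}}\le\norm{z_{t+1}+\eta Az_{t+1}}=\norm{z_t-\eta e(z_{t+1})}\le\norm{z_t}+\eta\alpha.$$
Subtracting $\rho^{-1}R=R+\eta\alpha$ gives \eqref{step} with $\rho_t=\rho$.
\end{proof}

Du's statement is the case $\eta=1/L$. There $\rho^{-1}\le\sqrt2$, so with \eqref{width},
$$R=\frac{(1+\rho^{-1})\alpha}{\eta\mu^2}\le(1+\sqrt2)\,c\,r^{1/3}m^{-1/6}H^{5/2}\log^{1/2}m\;\frac{\sqrt{\lambda_{\max}(CC^T)}}{\lambda_{\min}(CC^T)}.$$
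Also $\rho^{-2}=1+\mu^2/L^2\ge2^{\mu^2/L^2}$ and $2/\log2<3$. Hence $\norm{z_T}\le R+\epsilon$ once $T\ge3(L^2/\mu^2)\log(r/\epsilon)$. In \cite{du}, the constants $1+\sqrt2$ and $3$ are both $2+\sqrt2$.

\subsection{Convergence of PM}

\begin{theorem}\label{pm}
Let $\gamma>0$ and $0<\eta\le\gamma/(1+\gamma^2L^2)$, and suppose that for all $t$,
$$z_{t+1/2}=z_t-\gamma F(z_t),\qquad z_{t+1}=z_t-\eta F(z_{t+1/2}).$$
Then $\norm{z_T}\le R+\rho^Tr$, where
$$\rho=\sqrt{1-\eta\gamma\mu^2},\qquad R=\frac{\eta\alpha(1+\gamma\mu)}{1-\rho}.$$
\end{theorem}

\begin{proof}
With $e=e(z_t)$ and $e'=e(z_{t+1/2})$, the update reads
$$z_{t+1}=z_t-\eta Az_t+\eta\gamma A^2z_t+\eta\gamma Ae-\eta e'.$$
Choose a unit vector $v$ with $\ip{v}{z_{t+1}}=\norm{z_{t+1}}$, and put $s=\norm{Av}\ge\mu$ and $u=Av+\gamma A^2v$. Since $A^T=-A$, the inner product of the update with $v$ is
$$\norm{z_{t+1}}=\ip{v+\eta u}{z_t}-\eta\gamma\ip{Av}{e}-\eta\ip{v}{e'}.$$
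We have $\ip{v}{u}=-\gamma s^2$, and Lemma \ref{pyth} with $x=Av$ gives $\norm{u}^2\le(1+\gamma^2L^2)s^2\le\gamma s^2/\eta$. Thus $\norm{v+\eta u}^2\le1-\eta\gamma s^2$. By Cauchy--Schwarz,
$$\norm{z_{t+1}}\le\rho_t\norm{z_t}+\eta\alpha(1+\gamma s),\qquad\text{where }\rho_t=\sqrt{1-\eta\gamma s^2}\le\rho.$$
This implies \eqref{step}, because
\[
\frac{\eta\alpha(1+\gamma s)}{1-\rho_t}=\alpha(1+\rho_t)\Big(\frac1{\gamma s^2}+\frac1s\Big)\le\alpha(1+\rho)\Big(\frac1{\gamma\mu^2}+\frac1\mu\Big)=R.\qedhere
\]
\end{proof}

Du's step size is $\eta=\gamma\mu^2/(L^2+\gamma^2L^4)$, which is $\mu^2/L^2$ times the largest one allowed here. For this choice, $\rho$ is exactly the number called $1-\beta$ in \cite{du}, and
\begin{equation}\label{radius}
R=\frac{\gamma\lambda_{\min}(CC^T)}{\lambda_{\max}(CC^T)+\gamma^2\lambda_{\max}^2(CC^T)}\cdot\frac{(1+\gamma\mu)\,\alpha}{\beta}.
\end{equation}
Since $\rho\le\exp(-\eta\gamma\mu^2/2)$, we have $\norm{z_T}\le R+\epsilon$ once
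$$T\ge2\,\frac{\gamma^2\lambda_{\max}^2(CC^T)+\lambda_{\max}(CC^T)}{\gamma^2\lambda_{\min}^2(CC^T)}\log\frac r\epsilon.$$
This is the iteration count of \cite{liang}, which \cite{du} reproduces with the square on $\lambda_{\min}$ omitted. Taking the largest allowed $\eta$ divides it by $L^2/\mu^2$.

\section{A Note on the Radius for PM}

The radius printed in \cite{du} is \eqref{radius} with $1+\gamma$ in place of $1+\gamma\mu$. The derivation there drops a factor $C$ from the prediction error when the two players' updates are stacked. With that factor restored, it gives $1+\gamma L$, so it supports the printed radius when $L\le1$.

Theorem \ref{pm} implies the restored bound for every $C$, and the printed bound whenever $\mu\le1$. For $\mu>1$ it gives the printed bound with the constant $c$ multiplied by $\mu$, so the dependence on the width is unchanged.

Some correction is unavoidable, because for every $\mu>1$ the printed radius can fail under \eqref{model}. Let $\alpha>0$ and consider the scalar game
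$$U(\theta,\omega)=\mu\theta\omega-\frac\alpha k\sin(k\theta)\sin(k\omega),\qquad k=\frac{\pi\mu}{2\alpha}.$$
The second term has gradient of norm at most $\alpha$. The origin is a saddle point, since $U$ vanishes on both axes. It is the only one, since $U(\cdot,\omega)$ is unbounded below for $\omega\ne0$ and $U(\theta,\cdot)$ is unbounded above for $\theta\ne0$. However, $F(0,\alpha/\mu)=0$, so PM started there stays at distance $\alpha/\mu$ forever.

With Du's step size, $\rho=(1+\gamma^2\mu^2)^{-1/2}$, and the printed radius equals
$$(1+\rho)\Big(1+\frac1\gamma\Big)\frac{\alpha}{\mu^2}.$$
As $\gamma\to\infty$ this tends to $\alpha/\mu^2$, which is less than $\alpha/\mu$. In the same limit \eqref{radius} tends to $\alpha/\mu$, so it cannot be improved by a uniform constant factor.

\section{Future Work}

Both here and in \cite{du}, the matrix $C$ is treated as fixed while the width grows. For a specific architecture it depends on $m$. Lower bounds on $\mu$ in terms of $m$ would show when the radii above still tend to zero.

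\end{document}
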